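# LINE SEARCH INTERIOR-POINT ALGORITHMS CAN JAM ON LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The failure of line search interior-point methods on the example of Wächter and Biegler is usually attributed to inconsistent linearizations of nonconvex constraints. We show that, when primal and dual steplengths are chosen separately, the same failure occurs on strictly feasible linear programs. For every fraction-to-the-boundary parameter $\tau\in(0,1)$ we construct linear constraints and starting points for which the primal-dual Newton method converges to a point violating every constraint, although the merit function accepts every first trial step. The objective may be any smooth function, provided that the Hessian approximations are bounded, positive semidefinite, and continuous in the iterates. Two dual steplength rules are treated. For the usual fraction-to-the-boundary rule, four variables suffice if $\tau\ge0.99$ and the Armijo constant is at most $1/4$. For the box rule in the implementation of Liu and Sun, two variables suffice for every $\tau$. Under either rule, their decomposed search direction can also fail, given a large enough initial penalty parameter. The examples contain repeated constraints, and the initial slacks are small and lie in a proper subspace.

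**Key words.** nonlinear optimization, linear programming, interior-point method, global convergence, jamming

**AMS subject classifications.** 65K05, 90C05, 90C30, 90C51

## 1. Introduction

Many interior-point codes for the problem

$$\text{minimize } f(x)\quad\text{subject to } c(x)\le0, \tag{1.1}$$

where $f:\Re^n\to\Re$ and $c:\Re^n\to\Re^m$, work with the barrier problem

$$\text{minimize } \psi(x,y)=f(x)-\mu\sum_{i=1}^m\ln y_i\quad\text{subject to } c(x)+y=0. \tag{1.2}$$

They move along the primal-dual Newton direction and stop at a fraction $\tau$ of the distance to the boundary $y\ge0$. Wächter and Biegler [13] found a small nonconvex problem on which such methods stall at an infeasible point; see also [1, 3]. In that problem the linearized constraints

$$c(x)+\nabla c(x)^\top d_x\le0 \tag{1.3}$$

can be inconsistent.

Several algorithms avoid this failure by changing the direction [2, 6, 8] or by adding a restoration phase [14]. Liu and Sun [8] start from the possible inconsistency of (1.3). They keep the Newton direction whenever it passes a test involving the penalty parameter, and they modify it otherwise. For bounded iterates they prove convergence without constraint qualifications. Their analysis keeps the products of slacks and multipliers in a fixed interval, while their implementation uses a weaker *box rule*, of the kind used by Yamashita [15]. The textbook method [11, Chapter 19] uses a *boundary rule*, which applies the fraction $\tau$ to the multipliers separately.

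We ask whether these line search methods can stall when (1.3) causes no difficulty. The cleanest test is a linear system

$$c(x)=b-Cx,\qquad b>0,\qquad \operatorname{rank}C=n,\qquad Cv>0\ \text{ for some }v\in\Re^n. \tag{1.4}$$

Here (1.3) is strictly consistent at every point, and the single direction $v$ decreases all the constraint functions. If $f(x)=e^\top Cx$, where $e$ is the vector of ones, then (1.1) is a strictly feasible linear program with bounded level sets.

We prove that the methods can converge to a point with $c(x^*)>0$ on such systems. The results hold for any smooth objective and any bounded positive semidefinite Hessian approximations that depend continuously on the iterates.

- With the boundary rule, failure occurs for every $\tau\in(0,1)$ and every Armijo constant (Theorem 5.5). Thus no step fraction is safe, however small.
- With the box rule, failure occurs for every $\tau$ with two variables and six distinct constraints. It persists under small changes of the initial multipliers (Theorem 4.2).
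- In both theorems the Newton direction passes the test of Liu and Sun at every iteration, provided that the initial penalty parameter is large enough. Their convergence theorem therefore does not extend to the version they implemented.
- For $\tau\ge0.99$ and Armijo constants up to $1/4$, the Newton method with the boundary rule fails with at most four variables and fifteen distinct constraints (Theorem 6.1).

The question is also classical in linear programming. Separate steps to a fixed fraction of the boundary were used by Lustig, Marsten, and Shanno [9]. Kojima, Megiddo, and Mizuno [7] obtained global convergence with a more restrictive steplength rule. Corollary 5.6 shows that, from arbitrary positive starting points, some restriction is necessary.

The closest negative results we know are those of Mascarenhas [10] and Terlaky and Tsuchiya [12]. They show that feasible affine scaling can converge to a nonoptimal vertex for step fractions above about $0.91$. That method has no centering term, multiplier iterates, or merit function. We borrow from these papers the idea of a periodic orbit of a rescaled iteration at a degenerate vertex, and the symmetric pairs of constraints in section 4. Cartis [4] gave linear programs on which a second order corrector method fails. Repeating constraints to give them weight is a familiar device; see, for example, [5].

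Our examples have two limitations. They use repeated constraints. Also, the initial slacks lie in the span of $b$ and the columns of $C$, and their products with the initial multipliers are much smaller than $\mu$. We make no claim about generic initial slacks, or about codes that reset multipliers or enter a restoration phase.

Section 2 states the algorithm. Section 3 reduces failure to the existence of a periodic orbit. Sections 4 and 5 construct orbits for the two dual rules, and section 6 gives the small example for the boundary rule.

Superscripts count iterations, $\|\cdot\|$ is the Euclidean norm, and $Y,Z,\Lambda$ are the diagonal matrices formed from $y,z,\lambda$. Vector inequalities, maxima, and minima are taken componentwise. Arithmetic is exact.

## 2. The algorithm

Let $A_k=\nabla c(x^k)$, $r^k=c(x^k)+y^k$, and $Q_k=\operatorname{diag}(B_k,Y_k^{-1}\Lambda_k)$, where $B_k$ approximates the Hessian of the Lagrangian. The merit function is $\phi(x,y;\rho)=\psi(x,y)+\rho\|c(x)+y\|$.

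**ALGORITHM 2.1** (the line search method for problem (1.2)).

*Step 1.* Choose $x^0$, $y^0>0$, $\lambda^0>0$, $\rho_0>0$, $\tau,\sigma\in(0,1)$, and $0<\beta_1<1<\beta_2$. Set $k=0$.

*Step 2 (direction).* Solve

$$B_kd_x+A_kd_\lambda=-\nabla f(x^k)-A_k\lambda^k,\quad \Lambda_kd_y+Y_kd_\lambda=\mu e-Y_k\lambda^k,\quad A_k^\top d_x+d_y=-r^k. \tag{2.1}$$

Put $d=(d_x,d_y)$ and $\psi_k'=\nabla\psi(x^k,y^k)^\top d$.

*Step 3 (penalty parameter).* Choose any $\rho_{k+1}\ge\rho_k$ with

$$\rho_{k+1}\|r^k\|\ge\psi_k'+\tfrac12d^\top Q_kd. \tag{2.2}$$

*Step 4 (primal step).* Start from the largest $\alpha\le1$ with $y^k+\alpha d_y\ge(1-\tau)y^k$. Backtrack until

$$\phi(x^k+\alpha d_x,y^k+\alpha d_y;\rho_{k+1})-\phi(x^k,y^k;\rho_{k+1})\le\sigma\alpha(\psi_k'-\rho_{k+1}\|r^k\|). \tag{2.3}$$

Set $x^{k+1}=x^k+\alpha d_x$ and $y^{k+1}=\max\{y^k+\alpha d_y,-c(x^{k+1})\}$.

*Step 5 (dual step).* Set $\lambda^{k+1}=\lambda^k+\gamma d_\lambda$, with the largest $\gamma\in[0,1]$ permitted by the chosen rule:

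$$\text{boundary rule:}\qquad\lambda^{k+1}\ge(1-\tau)\lambda^k; \tag{2.4}$$

$$\text{box rule:}\qquad\min\{Y_{k+1}\lambda^k,\beta_1\mu e\}\le Y_{k+1}\lambda^{k+1}\le\max\{Y_{k+1}\lambda^k,\beta_2\mu e\}. \tag{2.5}$$

Increase $k$ and return to Step 2.

Three remarks relate this algorithm to [8].

- The method of Liu and Sun has a further parameter $\nu\in(0,1)$. By [8, Procedure 2.1 and Proposition 3.2], it uses the direction (2.1) whenever

$$\min\{\tfrac12d^\top Q_kd:\ A_k^\top d_x+d_y=-r^k\}\le\nu\rho_k\|r^k\|. \tag{2.6}$$

- When (2.6) holds, their penalty update satisfies (2.2), and (2.3) implies their Armijo condition. Their implementation uses $\tau=0.995$ and the box rule [8, (6.7)]. A failure of Algorithm 2.1 with the box rule, in which (2.6) always holds and no backtracking occurs, is therefore a failure of that implementation.
- Their convergence theorem requires $\beta_1\mu e\le Y_k\lambda^k\le\beta_2\mu e$ with fixed constants. In our examples $Y_k\lambda^k\to0$, so they do not contradict that theorem.

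The following assumption is in force throughout.

**ASSUMPTION 2.2.** *The function $f$ is continuously differentiable. The matrix $B_k$ is symmetric positive semidefinite. It is a continuous function of $(x^j,\lambda^j)_{j\le k}$, defined whenever successive points $x^j$ differ. Its norm is bounded independently of $k$ while these iterates remain in a compact set.*

This covers constant matrices and exact Hessians of convex $C^2$ objectives. On a linear program it also covers the damped BFGS formula of [8], which reduces to $B^+=B-0.8\,Bss^\top B/(s^\top Bs)$ and gives $0\prec B^+\preceq B$.

**DEFINITION 2.3.** *A run* jams *if no backtracking occurs, $y^k\to0$, and $x^k\to x^*$ with $c(x^*)>0$.*

For (1.4), such a limit is not stationary for $\|\max\{c(x),0\}\|$, because $c(x^*)^\top Cv>0$. Dividing $f$, $B_k$, $\lambda^k$, and $\rho_k$ by $\mu$ reduces the analysis to $\mu=1$, which we assume in the proofs.

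## 3. Cycles of the scaled iteration

**3.1. The basic idea.** Consider (1.4) and let $L$ be the range of $C$. We look for iterates of the form

$$y=\eta z,\qquad z\in b+L,\qquad\eta\downarrow0.$$

Put $\delta=d_y+(1+\eta)z$ and $\xi=\eta d_\lambda$. The system (2.1) becomes

$$\Lambda\delta+Z\xi=e+Z\lambda,\qquad Cd_x=\delta+c(x)-z,\qquad C^\top\xi=\eta(Bd_x+\nabla f-C^\top\lambda). \tag{3.1}$$

Since $c(x)-z\in L$, at $\eta=0$ it reduces to

$$\Lambda\delta+Z\xi=e+Z\lambda,\qquad\delta\in L,\qquad\xi\in L^\perp. \tag{3.2}$$

This system is nonsingular for $z,\lambda>0$. It does not involve $x$, $f$, or $B$.

If the first trial steplength is less than one, it equals $a\eta$, where $a=\tau/\max_i(1+\eta-\delta_i/z_i)$. Taking this step gives $y^+=\eta^+z^+$, with

$$x^+=x+a\eta d_x,\qquad\eta^+=\eta(1-a(1+\eta)),\qquad z^+=z+\frac{a\,\delta}{1-a(1+\eta)}. \tag{3.3}$$

Suppose that $\xi$ has a negative component and $\eta$ is small. Then

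$$\lambda^+=\lambda+\frac{\tau\,\xi}{\max_i(-\xi_i/\lambda_i)}\ \text{ under (2.4)},\qquad\lambda^+=\lambda\ \text{ under (2.5)}. \tag{3.4}$$

The second formula holds because $Y^+\lambda<\beta_1e$, so that the box rule allows no multiplier to decrease.

We call the map $(z,\lambda)\mapsto(z^+,\lambda^+)$ at $\eta=0$ the *limit map*. The next definition describes its periodic orbits, together with inequalities that control the merit function.

**DEFINITION 3.1.** *Let $L\subset\Re^m$ be a subspace containing a positive vector. Let $\hat z^k,\hat\lambda^k>0$ and $a_k\in(0,1)$ be sequences with a common period $T$. Put*

$$p_k=\frac{1-a_k}{a_k},\qquad\delta^k=p_k(\hat z^{k+1}-\hat z^k),\qquad\xi^k_i=\hat\lambda_i^k+\frac{1-\hat\lambda_i^k\delta_i^k}{\hat z_i^k},$$

$$U_i^k=(1-a_k)\frac{\hat z_i^{k+1}}{\hat z_i^k},\qquad H_k=\sum_i\left[-\frac{U_i^k-1}{a_k}+\frac{\hat z_i^k\hat\lambda_i^k}{2}\left(\frac{U_i^k-1}{a_k}\right)^2\right].$$

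*These data form a* cycle *if the following hold for all $k$.*

(C1) *$\delta^k\in L$ and $\xi^k\in L^\perp$.*

(C2) *$\min_iU_i^k=1-\tau$, and the minimum is attained only by copies of one constraint.*

(C3) *Under the box rule, $\hat\lambda^{k+1}=\hat\lambda^k$. Under the boundary rule, $\hat\lambda^{k+1}-\hat\lambda^k$ is a positive multiple of $\xi^k$, and $\min_i\hat\lambda_i^{k+1}/\hat\lambda_i^k=1-\tau$ is attained at one index.*

(C4) *There is a positive $T$-periodic sequence $P_k$ with $P_0\le H_0$ and $P_k\le\max\{H_k,(1-a_{k-1})P_{k-1}\}$ such that*

$$E_k:=\frac1{a_k}\sum_i\left[\sigma(U_i^k-1)-\ln U_i^k\right]<(1-\sigma)P_k.$$

*The cycle is* strong *if, in addition,*

(C5) *$(\hat z^{k+1})^\top\hat\lambda^{k+1}<2\nu(1-a_k)P_k$.*

A cycle defines a system (1.4): take $b=\hat z^0$ and let the columns of $C$ be a basis of $L$. Since $(U_i^k-1)/a_k=\delta_i^k/\hat z_i^k-1$, conditions (C1)–(C3) say that the cycle is an orbit of the limit map. They also make the map smooth near each point of the cycle.

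An index attaining the minimum in (C2) has $\xi_i^k>0$. As $\xi^k$ is orthogonal to a positive vector, another index has $\xi_i^k<0$, and there $\delta_i^k>\hat z_i^k$. Hence (3.4) applies near the cycle. By (3.1), also $d_x\ne0$ there whenever $c(x)>0$.

**3.2. From a cycle to a jam.** Fix a cycle, a point $x^0$ with $c(x^0)>0$, and a closed ball around $x^0$ on which $c>0$.

While $x$ is in this ball and $(z,\lambda)$ is near the cycle, (3.1) is an $O(\eta)$ perturbation of a nonsingular system. Thus $d_x$ is bounded, and $(z^+,\lambda^+)$ differs from the value of the limit map by $O(\eta)$. Moreover,

$$\eta^+\le\vartheta_0\eta,\qquad\text{where }\vartheta_0=1-\tfrac12\min_ka_k. \tag{3.5}$$

The total displacement of $x$ is therefore $O(\eta_0)$, and $x$ stays in the ball if $\eta_0$ is small.

**LEMMA 3.2.** *There is an $\epsilon>0$, depending only on the cycle and on $\tau,\sigma,\nu$, such that the following holds for all small $\eta_0$. If $z^0\in b+L$ and the sequence generated by (3.1), (3.3), and (3.4) satisfies*

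$$\|(z^k,\lambda^k)-(\hat z^k,\hat\lambda^k)\|\le\epsilon\quad\text{for all }k, \tag{3.6}$$

*then Algorithm 2.1 jams from $(x^0,\eta_0z^0,\lambda^0)$. If the cycle is strong and $\rho_0$ is large enough, then (2.6) holds at every iteration.*

*Proof.* Write $o(1)$ for terms that tend to zero with $\epsilon$ and $\eta_0$, uniformly in $k$. Suppose that no backtracking has occurred before iteration $k$. By linearity and (3.3),

$$r^k=\frac{1+\eta_k}{1+\eta_0}\,r^0>0. \tag{3.7}$$

In particular, the maximum in Step 4 has never changed a slack.

Let $\tilde P_k=\eta_k\rho_{k+1}\|r^k\|$. From (2.2) and $B_k\succeq0$ we obtain $\tilde P_k\ge H_k-o(1)$. Monotonicity of $\rho_k$ gives $\tilde P_k\ge(1-a_{k-1}-o(1))\tilde P_{k-1}$ for $k\ge1$. Apply these inequalities starting from the last multiple of $T$. This yields $\tilde P_k\ge P_k-o(1)$.

At the first trial step, $f$ changes by $O(\eta_k)$. After division by $a_k$, condition (2.3) reads $E_k+o(1)\le(1-\sigma)\tilde P_k$. It holds by (C4), so by induction there is no backtracking. Now (3.5) and (3.7) give $y^k\to0$ and $x^k\to x^*$, with $c(x^*)=r^0/(1+\eta_0)>0$.

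Finally, $d_y=-(1+\eta_k)z^k$ is feasible in (2.6) with a bounded $d_x$. Hence $\eta_k$ times the left side of (2.6) is at most $\frac12(\hat z^k)^\top\hat\lambda^k+o(1)$. For $k\ge1$, $\eta_k$ times the right side is at least $\nu(1-a_{k-1})P_{k-1}-o(1)$. Thus (C5) gives (2.6) for $k\ge1$, and a large $\rho_0$ gives it for $k=0$. □

A cycle need not be stable. The Lyapunov–Perron construction nevertheless provides an orbit that follows it.

**LEMMA 3.3.** *For every small $\eta_0>0$ there are $z^0\in b+L$ and $\lambda^0$ for which (3.6) holds.*

*Proof.* Let $J_k$ be the derivative of the limit map at the $k$th point of the cycle, and let $J=J_{T-1}\cdots J_0$. Choose $\vartheta\in(\vartheta_0,1)$ such that no eigenvalue of $J$ has modulus $\vartheta^T$. Let $\Pi_-$ and $\Pi_+$ be the spectral projections for the smaller and the larger moduli.

Suppose that $\|w_k\|\le\vartheta^k$, and consider the recurrence $u_{k+1}=J_ku_k+w_k$ in $L\times\Re^m$. Over one period it has the form $u_{(j+1)T}=Ju_{jT}+\tilde w_j$. One solution is given by

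$$u_{jT}=\sum_{i<j}J^{j-1-i}\Pi_-\tilde w_i-\sum_{i\ge j}J^{j-1-i}\Pi_+\tilde w_i,$$

where negative powers act on the range of $\Pi_+$. This defines a linear operator $u=Gw$ with $\|u_k\|\le M\vartheta^k$ for a constant $M$. The series converge uniformly, so $G$ is continuous on this set of sequences $w$ in the product topology.

Let $\mathcal U$ be the set of sequences with $\|u_k\|\le\sqrt{\eta_0}\,\vartheta^k$. It is convex and compact in the product topology. For $u\in\mathcal U$, set $(z^k,\lambda^k)=(\hat z^k,\hat\lambda^k)+u_k$. Generate $x^k$, $\eta_k$, and $B_k$ from these values by (3.1), (3.3), and the rule for $B_k$.

Let $(z^k,\lambda^k)^+$ be the successor given by (3.3)–(3.4), and define

$$w_k(u)=(z^k,\lambda^k)^+-(\hat z^{k+1},\hat\lambda^{k+1})-J_ku_k.$$

This is a continuous function of $u_0,\dots,u_k$. Its norm is $O(\|u_k\|^2+\eta_k)=O(\eta_0\vartheta^k)$. For small $\eta_0$, the map $u\mapsto Gw(u)$ therefore sends $\mathcal U$ continuously into itself. The Schauder–Tychonoff theorem gives a fixed point, which is an orbit satisfying (3.6). □

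## 4. Jamming under the box rule

Under the box rule the multipliers are frozen, and period two is enough. We construct a cycle that attracts nearby orbits.

Let $p$ be large, put $a=1/(1+p)$, and define $d_1$ by

$$(1-a)\frac{1-d_1}{1+d_1}=1-\tau. \tag{4.1}$$

Then $d_1\to\tau/(2-\tau)$ as $p\to\infty$. Put $d_2=d_1/2$ and $q_i=d_i^2/(1-d_i^2)$. Fix an integer $m_1$ with $m_1q_1\ge6$ for all large $p$, and set

$$\omega_1=1-\frac3{m_1q_1},\qquad\omega_2=1+\frac3{q_2}.$$

The following table parametrizes the plane $b+L$ by $(t,s)$.

| Component of $z$ | Multiplier | Copies |
|---|---|---|
| $1+t$ | $1/p$ | $1$ |
| $1+t/K\pm d_1s$ | $\omega_1/(2p)$ | $Km_1$ of each sign |
| $1+v_2t/K\pm d_2s$ | $\omega_2/(2p)$ | $K$ of each sign |
| $1+t/K$ | $\nu$ | $Km_3$ |

Here $m_3$ and $K$ are positive integers, and $v_2$ is defined by

$$(4-\omega_2/p)\,v_2=1+1/p+m_1(2+\omega_1/p)+6+m_3(1+\nu). \tag{4.2}$$

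For large $p$ we have $v_2>0$, so $L$ contains a positive vector.

**LEMMA 4.1.** *If $p$, then $m_3$, and then $K$ are chosen large enough, the points $(t,s)=(0,(-1)^k)$ with $a_k=a$ form a strong cycle. With the multipliers fixed, the derivative of the limit map over one period has spectral radius less than one.*

*Proof.* By the symmetry $s\mapsto-s$, it suffices to consider the step from $s=1$. A component with slope $d$ in $s$ and multiplier $\omega/(2p)$ has

$$\delta=-2pd,\qquad\xi=\frac\omega{2p}+\frac{1+\omega d}{1+d}.$$

Summing over the two signs $d=\pm d_i$ gives

$$\sum d\,\xi=2q_i(\omega_i-1),\qquad\sum\xi=\frac{\omega_i}p+2-2q_i(\omega_i-1).$$

The choice of $\omega_1$ and $\omega_2$ makes $\xi$ orthogonal to the $s$-direction. Equation (4.2) makes it orthogonal to the $t$-direction. This proves (C1). Condition (C2) follows from (4.1), and (C3) is immediate.

Take $P_k=H_k$. Each copy of the last constraint contributes $1+\nu/2$ to $H_k$, $1-\sigma+O(a)$ to $E_k$, and $\nu$ to $\hat z^\top\hat\lambda$. For large $p$ these contributions satisfy (C4) and (C5) strictly. The other constraints contribute $O(K)$, independently of $m_3$. Hence both conditions hold for large $m_3$ and all $K$.

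For stability, let $(\Delta_t,\Delta_s)$ be the coordinates of $\delta$. Divide the equation of orthogonality to the $s$-direction by $K$. The limit map then depends smoothly on $1/K$ near zero. At $1/K=0$, this equation gives $\Delta_s=-2p\chi(s)$, where, with $m_2=1$,

$$\chi(s)=s\,\frac{\sum_{i=1}^2m_id_i^2/(1-d_i^2s^2)}{\sum_{i=1}^2m_i\omega_id_i^2/(1-d_i^2s^2)}.$$

We have $\chi(1)=1$, and $\chi'(1)$ remains bounded as $p\to\infty$. The steplength is independent of $t$, and (3.3) gives

$$s^+=s-\tau\left[\frac{d_1}{1+d_1s}+\frac{1-\tau}{2p\chi(s)}\right]^{-1}.$$

Thus $\partial s^+/\partial t=0$, and $\partial s^+/\partial s\to1-\tau$ at $s=1$ as $p\to\infty$.

The other orthogonality equation has the form $\Delta_t=p+(1+t)F(s)$. Since $\Delta_t=0$ on the cycle, $F(1)=-p$. It follows that $\partial t^+/\partial t=1+F(1)/p=0$ there.

At $1/K=0$ the derivative over one period is therefore triangular. Its diagonal entries are $0$ and a number close to $(1-\tau)^2$. Its spectral radius remains below one for large $K$. □

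**THEOREM 4.2.** *For all $\tau,\sigma,\nu\in(0,1)$ there are a system (1.4) with two variables and six distinct constraints, a nonempty relatively open set $\mathcal Z\subset b+L$, and a nonempty open set $\mathcal D\subset\Re^m_{++}$ with the following property.*

*Let $\mu>0$ and $c(x^0)>0$, and let Assumption 2.2 hold. For $z\in\mathcal Z$, $\lambda\in\mathcal D$, and all small $\eta_0>0$, Algorithm 2.1 with the box rule jams from $(x^0,\eta_0z,\mu\lambda)$. If $\rho_0$ is large enough, then (2.6) holds at every iteration.*

*Proof.* By Lemma 4.1, the limit map over one period is a contraction near $\hat z^0$ in a suitable norm. It sends each small closed ball around $\hat z^0$ into its interior. So does every sufficiently small perturbation of it. The multipliers stay fixed, and the true iteration is a perturbation of size $O(\eta_0+\|\lambda-\hat\lambda^0\|)$. Hence (3.6) holds, and Lemma 3.2 applies. □

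Multiplying each constraint by a positive constant rescales its slack and multiplier. By (3.7), it changes all the norms $\|r^k\|$ by one common factor, which can be absorbed in $\rho_k$. Any one of these runs can therefore be rescaled to start from the customary value $y^0=e$.

## 5. Jamming under the boundary rule

Now the multipliers must also return to their initial values. We design the history of each constraint separately. We then choose the numbers of copies so that all primal increments are orthogonal to all dual increments.

**5.1. Rows and profiles.** Fix $\theta\in(1-\tau,1)$. For a large integer $N$, put

$$\varepsilon=\exp(-N^{1/5}),\qquad\varepsilon_1=\exp(-N^{2/5}),\qquad D=\exp(N^{3/5}),\qquad\kappa=\exp(N^{4/5}).$$

Each of $N,\ 1/\varepsilon,\ 1/\varepsilon_1,\ D,\ \kappa,\ \theta^{-N}$ eventually exceeds every fixed power of its predecessor. We write $\tilde O(\cdot)$ for a bound that holds up to a fixed power of $N$.

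Let $(p_k,q_k)=(\kappa^2,\kappa)$ for odd $k$ and $(p_k,q_k)=(\kappa,\kappa^2)$ for even $k$. Put $a_k=1/(1+p_k)$. A *row* is a pair of positive scalar sequences of period $2N$ satisfying

$$p_k\lambda^k(z^{k+1}-z^k)+q_kz^k(\lambda^{k+1}-\lambda^k)=1+z^k\lambda^k. \tag{5.1}$$

When rows are used as the components in Definition 3.1, equation (5.1) says that $\xi^k=q_k(\hat\lambda^{k+1}-\hat\lambda^k)$. Interchanging $z$ and $\lambda$ and shifting time by one step turns a row into another row, its *mirror image*. The $N$ even time shifts of a row form its *family*.

In this section subscripts denote positions in $\mathbb Z/N\mathbb Z$. For a row, put

$$z_j=z^{2j-1},\qquad u_j=\kappa(z^{2j}-z^{2j-1}),\qquad\lambda_{j+1}=\lambda^{2j},\qquad v_j=\kappa(\lambda^{2j+1}-\lambda^{2j}).$$

Let $(u\star v)_l=\sum_ju_jv_{j+l}$, and let brackets denote subtraction of the mean. The *correlation* of the row is

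$$\big(u\star v,\ [u\star\lambda],\ [v\star z],\ [z\star\lambda]\big)\in\mathcal V:=\Re^N\times(e^\perp)^3. \tag{5.2}$$

Every primal increment is a combination of the $u_j$ and of differences of the $z_j$. The analogous statement holds for dual increments. Consequently, *if the correlations of several rows sum to zero, then in the union of their families all primal increments are orthogonal to all dual increments.*

Call a positive vector $z\in\Re^N$ *admissible* if $z_{j+1}\ge\theta z_j$ for all $j$. A *profile* is a triple $X=(z,\lambda,h)$ in which $z$ and $\lambda$ are admissible, $h$ is a scalar, and all entries lie in $[1/D,D]$. The profiles form a compact convex set with nonempty interior. Define

$$\operatorname{cost}(X)=h\sum_j\left(\frac{z_{j+1}}{z_j}+\frac{\lambda_{j+1}}{\lambda_j}\right).$$

Each profile produces a row. To see this, replace the constant $1$ in (5.1) by $\kappa h$. With $z_j'=z_j+u_j/\kappa$ and $\lambda_j'=\lambda_j+v_{j-1}/\kappa$, the equations become

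$$u_j=\frac{h-z_j(\lambda_{j+1}-\lambda_j')}{\lambda_j'}+\frac{z_j}\kappa,\qquad v_j=\frac{h-\lambda_{j+1}(z_{j+1}-z_j')}{z_j'}+\frac{\lambda_{j+1}}\kappa. \tag{5.3}$$

Their right sides define a contraction of the unit cube centered at

$$\bar u_j=\frac{h-z_j(\lambda_{j+1}-\lambda_j)}{\lambda_j},\qquad\bar v_j=\frac{h-\lambda_{j+1}(z_{j+1}-z_j)}{z_j}. \tag{5.4}$$

Indeed, both the Lipschitz constant and the displacement of the center are bounded by a fixed power of $D$ divided by $\kappa$. The fixed point depends smoothly on $X$.

Let $\Phi(X)$ be (5.2) evaluated at this fixed point, and let $\bar\Phi(X)$ be (5.2) evaluated at (5.4). For large $N$,

$$\|\Phi(X)-\bar\Phi(X)\|\le1/D. \tag{5.5}$$

Dividing the primal sequence by $\kappa h$ gives a row with correlation $\Phi(X)/(\kappa h)$. We call it a *profile row*. Its ratios $U^k$ and $\lambda^{k+1}/\lambda^k$ are all at least $\theta-o(1)>1-\tau$.

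**5.2. The cone of correlations.** The next lemma is the main step. It exploits the fact that the fraction $\tau$ limits how fast a variable may fall, but not how fast it may rise.

**LEMMA 5.1.** *Let $N$ be large. Suppose that $W=(W^1,W^2,W^3,W^4)\in\mathcal V$ satisfies*

$$\langle W,\Phi(X)\rangle\ge-\operatorname{cost}(X)\quad\text{for every profile }X. \tag{5.6}$$

*Then $\|W\|<\varepsilon_1^{-1/2}$ and $\|W^1\|=\tilde O(\varepsilon_1^{1/2})$.*

*Proof.* Let $e_j$ be the unit vectors, and let $(Sz)_j=z_{j-1}$. For $0\le j<N$ and $t\in\{\varepsilon,\varepsilon_1\}$, define

$$g_j=\theta^j,\qquad\hat g_j=\theta^{N-1-j},\qquad\zeta_j=g_j+\frac1{t^{-1}+t^{-2}\hat g_j},\qquad\pi_j=\frac1{1+t^{-2}\hat g_j}.$$

The vectors $\zeta$ and $\pi$ are admissible. They decrease, except for one jump from position $-1$ to position $0$. Entrywise,

$$\zeta=g+O(t),\qquad t^2/\zeta=\hat g+O(t),\qquad t^2/\pi=\hat g+O(t).$$

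Also $\pi_j=1+O(t)$ for $j\le2N/3$, and $\zeta_j=O(t)$ for $j\ge N/3-1$. Finally,

$$\hat g-\theta S^{-1}\hat g=(1-\theta^N)e_{-1}. \tag{5.7}$$

(i) *The block $W^1$.* Take $t=\varepsilon_1$ and $h\in\{1,1-\sqrt\theta\}$. Put $\Gamma_l=\hat g\star S^l\hat g$. For the profile $(S^l\zeta,\pi,h)$ with $0\le l\le2N/3$, formula (5.4) gives

$$t^2\bar u=h\hat g+O(t),\qquad t^2\bar v=S^l(h\hat g-e_{-1})+O(t).$$

By (5.7),

$$t^4\bar\Phi=\big(h(\theta\Gamma_{l-1}-(1-h)\Gamma_l),0,0,0\big)+\tilde O(t).$$

For the profile $(S^l\pi,\zeta,h)$ with $N/3\le l<N$, we have $t^2\bar u=h\hat g-e_{-1}+O(t)$ and $t^2\bar v=hS^l\hat g+O(t)$. The same formula then holds with $\Gamma_{l+1}$ in place of $\Gamma_{l-1}$. In both cases $t^4\operatorname{cost}=O(t^2)$.

Let $\gamma_l=\langle W^1,\Gamma_l\rangle$. We apply (5.5) and (5.6), with errors $\tilde O(t)(1+\|W\|)$. The choice $h=1$ gives $\gamma_l\ge0$ for every $l$, up to such an error. The other choice gives $\gamma_l\le\sqrt\theta\max\{\gamma_{l-1},\gamma_{l+1}\}$, again up to such an error. Considering the largest $\gamma_l$ shows that every $|\gamma_l|$ is of the order of the error.

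By (5.7), $(1-\theta^N)^2e_l=(1+\theta^2)\Gamma_l-\theta(\Gamma_{l-1}+\Gamma_{l+1})$. Hence

$$\|W^1\|=\tilde O(\varepsilon_1)(1+\|W\|). \tag{5.8}$$

It remains to bound $\|W\|$. Suppose that $\|W\|\ge\varepsilon_1^{-1/2}$, and rescale $W$ to have norm one. By (5.5), (5.6), and (5.8), every profile with entries in $[\varepsilon^9,\varepsilon^{-9}]$ satisfies

$$\langle W^2,\bar u\star\lambda\rangle+\langle W^3,\bar v\star z\rangle+\langle W^4,z\star\lambda\rangle\ge-\varepsilon^{20}. \tag{5.9}$$

Below, $\lesssim$, $\gtrsim$, and $\approx$ allow additive errors $\tilde O(\varepsilon)$.

(ii) *The blocks $W^2$ and $W^3$.* Write $w=W^2$ and $(M\lambda)_j=\sum_lw_l\lambda_{j+l}$. Then $Me=0$ and $e^\top M=0$. Take $z=e$ in (5.9), first with $h=\varepsilon^{-9}$ and then with $h=\varepsilon^9$. For admissible $\lambda$ with entries in $[\varepsilon^3,\varepsilon^{-1}]$, this gives

$$\sum_j\frac{(M\lambda)_j}{\lambda_j}\ge-\tilde O(\varepsilon^5),\qquad\sum_j\frac{\lambda_{j+1}}{\lambda_j}(M\lambda)_j\le\tilde O(\varepsilon^5). \tag{5.10}$$

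Now let $t=\varepsilon$. Insert $\lambda=\zeta$ in the first inequality and multiply by $\varepsilon^2$. Since $(\hat g\star g)_l\approx l\theta^{l-1}$ for $0\le l<N$, we obtain

$$\sum_lw_l\,l\theta^{l-1}\gtrsim0.$$

Define $g'_0=\frac12$ and $g'_j=(j+1)\theta^j$ for $1\le j<N$. The vector $\lambda=\zeta-g+g'$ is admissible. Its successive ratios are bounded, except that $\varepsilon^2\lambda_0/\lambda_{-1}\approx\frac12$. The second inequality in (5.10) therefore gives

$$\sum_lw_l\,l\theta^{l-1}-\tfrac12w_1\lesssim0.$$

Comparing the last two displays yields $w_1\gtrsim0$.

Next insert $\lambda=e+\varepsilon x$, with $\|x\|_\infty\le1$, in (5.10). The second order terms give

$$\sum_{j,l}w_l\,x_jx_{j+l}\lesssim0,\qquad\sum_{j,l}(w_{l+1}-w_l)\,x_jx_{j+l}\lesssim0.$$

With $x=e_0$ we find $w_1\lesssim w_0\lesssim0$. Thus $w_0\approx w_1\approx0$. With $x=e_0\pm e_l$ we then find

$$w_l+w_{-l}\approx0,\qquad w_{l+1}-w_l+w_{1-l}-w_{-l}\approx0.$$

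These relations imply $w_{l+1}\approx w_{l-1}$. At most $N$ applications give $W^2\approx0$. The same argument, with $\lambda=e$ and $z$ varying, gives $W^3\approx0$.

(iii) *The block $W^4$.* Put $s=(1-\theta)/2$. Apply (5.9) to $z=e+se_0$, $\lambda=e\pm se_l$, and $h=1$. It gives $\pm s^2W_l^4\gtrsim0$, so $W^4\approx0$.

All four blocks are now $\tilde O(\varepsilon)$, which contradicts $\|W\|=1$. This proves the first assertion, and (5.8) gives the second. □

**LEMMA 5.2.** *For large $N$, the vectors $\Phi(X)$ generate $\mathcal V$ as a convex cone. Moreover, there are finitely many profiles $X_i$ and weights $\omega_i>0$ with*

$$\sum_i\omega_i\Phi(X_i)=-(e,0,0,0),\qquad\sum_i\omega_i\operatorname{cost}(X_i)\le1/N. \tag{5.11}$$

*Proof.* If the cone were smaller than $\mathcal V$, some $W\ne0$ would be nonnegative on it. All positive multiples of $W$ would then satisfy (5.6), contrary to Lemma 5.1.

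The convex hull of $0$ and the vectors $\Phi(X)/\operatorname{cost}(X)$ is compact. If it omitted $-N(e,0,0,0)$, separation would give a $W$ satisfying (5.6) with $Ne^\top W^1>1$. Lemma 5.1 excludes this as well. □

Numbers of copies must be integers. The next lemma allows us to correct rounding errors exactly.

**LEMMA 5.3.** *Fix a large $N$ and a bounded set $\mathcal B\subset\mathcal V$. Every vector in $\mathcal B$ is a sum of correlations of profile rows, with a uniformly bounded number of terms.*

*Proof.* The values of the smooth map $\Psi(X)=\Phi(X)/(\kappa h)$ generate $\mathcal V$ as a cone, so they lie in no affine hyperplane. The directional derivatives of $\Psi$ at interior profiles therefore span $\mathcal V$. With $s=\dim\mathcal V$, the map $(X_1,\dots,X_s)\mapsto\sum_i\Psi(X_i)$ is a submersion at some point. Its image contains a ball, with center $w$ and radius $r$, say.

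For each positive integer $M$, sums of $Ms$ values of $\Psi$ then cover the ball with center $Mw$ and radius $Mr$. Finitely many values of $\Psi$ generate the whole cone. Rounding coefficients shows that some sum of these values lies within a distance $R$ of $-Mw$, where $R$ is independent of $M$. Adding this sum, we cover the ball of radius $Mr-R$ around zero. For large $M$ this ball contains $\mathcal B$. □

**5.3. Completing the cycle.** We still need rows that attain the minima in (C2) and (C3).

**LEMMA 5.4.** *Let $\beta$ lie in a fixed compact subset of $(0,1)$, and let $N$ be large. Choose one of the sequences $z,\lambda$ and one step in the period. There is a row whose ratio of successive values equals $\beta$ for that sequence and step, while all its other ratios are at least $1-o(1)$.*

*If the sequence is $\lambda$ and the step is even, the sum of the increments of $\lambda$ over the even steps is negative.*

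*Proof.* By shifts and mirror images, it suffices to treat the odd step with $j=0$. In (5.3) take

$$h=1,\qquad z_j=1,\qquad\lambda_j=V^{(N-j)/(N-1)}\quad(1\le j\le N).$$

Thus $\lambda_0=1$ and $\lambda_1=V$. Regard $u_j$ for $j\ne0$, and $v_j/\lambda_{j+1}$ for all $j$, as unknowns in $[-10/\beta^2,10/\beta^2]$.

The equation for the exceptional step is

$$\kappa\lambda_0'(z_0'-1)+V-\lambda_0'=1+\lambda_0'/\kappa,\qquad\text{where }\lambda_0'=1+O(1/\kappa).$$

To prescribe the dual ratio, put $V=\beta\lambda_0'$ and solve for $z_0'=1+O(1/\kappa)$. To prescribe the primal ratio, put $z_0'=\beta$ and solve for $V=(1-\beta)\kappa+O(1)$.

In both cases $V^{1/(N-1)}\to1$, and $\lambda_j,z_j'\ge\beta/2$ for all $j$. The remaining equations in (5.3) therefore map the cube of unknowns continuously into itself. Brouwer's theorem gives a solution. Its other ratios are at least $1-o(1)$, and division of the primal sequence by $\kappa$ makes it a row.

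When the primal ratio is prescribed, $\sum_j(z_j'-z_j)=\beta-1+O(N/\kappa)<0$. Passing to the mirror image proves the last assertion. □

We can now prove the main result.

**THEOREM 5.5.** *For all $\tau,\sigma,\nu\in(0,1)$ there is a system (1.4) with the following property.*

*Let $\mu>0$ and $c(x^0)>0$, and let Assumption 2.2 hold. Then there are $y^0,\lambda^0>0$ from which Algorithm 2.1 with the boundary rule jams, for all penalty parameters allowed by Step 3. If $\rho_0$ is large enough, then (2.6) holds at every iteration.*

*Proof.* By Lemmas 3.2 and 3.3, it suffices to construct a strong cycle. Choose $N$ large and then an integer $K$ large. We use four groups of families.

(a) Let $R=1+(1+1/\nu+o(1))\kappa^{-2}$ be the solution near one of

$$\kappa^2(R-1)-\kappa(1-1/R)=1+1/\nu.$$

The sequence equal to $(z,\lambda)=(1,\nu)$ at odd times and $(R,\nu/R)$ at even times is a row. Its correlation is $N\chi\kappa^{-2}(e,0,0,0)$, where $\chi\to\nu(1+1/\nu)^2$. Take $K$ copies of its family, which gives $KN$ constraints.

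(b) For each profile $X_i$ in (5.11), with scalar entry $h_i$, take $\lfloor KN\chi\omega_ih_i/\kappa\rfloor$ copies of the family of its row. These cancel the correlation of (a), up to an error bounded independently of $K$.

(c) Take four families from Lemma 5.4, one for each sequence and each parity. Use $\beta=1-\tau$ for $\lambda$ and $\beta=(1-\tau)/(1-a_k)$ for $z$.

(d) By Lemma 5.3, add families of profile rows that make the total correlation exactly zero. Their number is bounded independently of $K$.

All primal increments are now orthogonal to all dual increments. Within a family, the sum of the dual increments has one value at every even step and the opposite value at every odd step. The even value is positive in (a), and it is negative for one family in (c). Hence some positive vector, constant on each family, is orthogonal to all dual increments.

Let $L$ be spanned by this vector and the primal increments. Then (C1) holds. Group (c) supplies exactly one minimizing index for each sequence at each step, so (C2) and (C3) hold.

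For (C4) and (C5), consider first a constraint in (a). Its value of $(U^k-1)/a_k$ tends to $-1$ at even steps and to $1/\nu$ at odd steps. It contributes $1+\nu/2+o(1)$ to $H_k$ at even steps. At every step it contributes at most $1-\sigma+o(1)$ to $E_k$, and $\nu$ to $\hat z^\top\hat\lambda$.

Next consider the family of a profile $X$.

- At even steps, $|U^k-1|/a_k=O(\kappa z_{j+1}/z_j)$ and $|\ln U^k|\le|U^k-1|/(1-\tau)$.
- At odd steps, $U^k=1+o(1)$, so the terms with $U^k\ge1$ contribute nonpositively to $E_k$. For the other terms, (5.1) gives $(1-U^k)/a_k\le\kappa\lambda^{k+1}/\lambda^k$.
- The products $z^k\lambda^k$ are $O(D^3/\kappa)$.

The family therefore adds at most $O(\kappa\operatorname{cost}(X)/h)$ to $E_k$ and to $\hat z^\top\hat\lambda$. It subtracts at most this amount from $H_k$ at even steps. By (5.11), the total for group (b) is $O(K)$, with a constant independent of $N$. For fixed $N$, the contributions of (c) and (d) stay bounded as $K\to\infty$.

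Thus, with errors that become arbitrarily small when $N$ and then $K$ are large,

$$\frac{H_k}{KN}\ge1+\frac\nu2-o(1)\quad(k\text{ even}),\qquad\frac{E_k}{KN}\le1-\sigma+o(1),\qquad\frac{(\hat z^k)^\top\hat\lambda^k}{KN}\le\nu+o(1).$$

Take $P_k=KN(1+\nu/4)$ for even $k$ and $P_k=(1-a_{k-1})P_{k-1}$ for odd $k$. Then (C4) and (C5) hold. □

Linear programming codes usually omit the merit function and tie $\mu$ to the current complementarity. The construction applies to this method too.

**COROLLARY 5.6.** *Let $\tau,\varsigma\in(0,1)$. Consider the method that solves (2.1) with $B_k=0$ and with $\mu$ equal to $\varsigma$ times the mean of the products $y_i^k\lambda_i^k$. It takes separate primal and dual steps with fraction $\tau$, without backtracking or slack resets. There are a linear program, strictly feasible together with its dual, and a starting point with $y^0,\lambda^0>0$, from which $x^k$ converges to an infeasible point.*

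*Proof.* Take the system of Theorem 5.5 with $f=e^\top Cx$. Append a variable $x_{n+1}\ge0$ with cost one, and start with $y_{m+1}=x_{n+1}$ and $\lambda_{m+1}=1$. The vector of ones is dual feasible.

The new multiplier stays equal to one. The new slack changes by $O(\eta)$ per step and never limits the steplength. In the first equation of (3.1), $e$ is replaced by $\mu e$, where $\mu=\varsigma y_{m+1}/(m+1)+O(\eta)$.

Adjoin $y_{m+1}$ to the state of the limit map. The cycle remains a periodic orbit when $y_{m+1}=(m+1)/\varsigma$. The proof of Lemma 3.3 applies unchanged, and (3.7) shows that the first $m$ constraints are violated in the limit. □

## 6. A small example for the boundary rule

The systems of section 5 are very large. For the values of $\tau$ used in practice, period four is enough. This section concerns the Newton direction only, and makes no claim about (2.6).

**THEOREM 6.1.** *If $0.99\le\tau<1$ and $\sigma\le1/4$, the jamming assertion of Theorem 5.5 holds for a system with at most four variables and at most fifteen distinct constraints.*

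*Proof.* Use $(p_k,q_k)=(18,1)$ for odd $k$ and $(1,18)$ for even $k$. Then $a_k$ equals $1/19$ and $1/2$, respectively. We list, at times $1,2,3,4$, solutions of (5.1) with the constant $1$ replaced by some $h>0$. Dividing $z$ by $h$ makes each of them a row.

Put $Z_0=z^2+z^4-z^1-z^3$, $Z_1=z^3-z^1$, and $Z_2=z^4-z^2$. Define $\Lambda_0,\Lambda_1,\Lambda_2$ in the same way. Orthogonality means that each product $Z_i\Lambda_j/h$ sums to zero over the constraints.

*Main rows.* Direct substitution verifies the following two solutions. The last two columns are rounded.

| | $z$ | $\lambda$ | $h$ | $Z_1\Lambda_1+Z_2\Lambda_2$ | $Z_0\Lambda_0$ |
|---|---|---|---|---|---|
| I | $(90,1,\frac15,1)$ | $(\frac1{90},1,5,1)$ | $70.2$ | $-448.0022$ | $265.58$ |
| II | $(\frac{80}{399},1,2,\frac{4523}{1995})$ | $(1,20,21,\frac{48}{95})$ | $18$ | $11.28687$ | $-1.59439$ |

Use each solution together with its three successive mirror images. Over these four rows the products with $i\ne j$ cancel. The sums for $i=j=1$ and for $i=j=2$ both equal $2(Z_1\Lambda_1+Z_2\Lambda_2)$. The sum for $i=j=0$ is $4Z_0\Lambda_0$.

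Let $\omega=39.692\ldots$ be the rational number for which I $+\ \omega\,$II vanishes in the column $Z_1\Lambda_1+Z_2\Lambda_2$. Take $70.2K$ copies of each row of type I and $18\omega K$ copies of each row of type II. Here $K$ is large and makes both numbers integers. Only the sum for $i=j=0$ remains, and it equals $4K\cdot202.29\ldots$. In these eight rows, all ratios $U^k$ and $\lambda^{k+1}/\lambda^k$ are at least $1/95>1-\tau$.

*Rows that limit the steps.* For $R>0$, a further solution is

$$z=(1,R,1,R),\qquad\lambda=(R,1,R,1),\qquad h(R)=18R^2-20R+1, \tag{6.1}$$

provided that $h(R)>0$. Take one such row with $R=19(1-\tau)/18$ and one with $R=1/(2(1-\tau))$. They have $U^k=1-\tau$ at the odd and the even steps, respectively. Their other ratios exceed $1-\tau$.

Now let $R$ be a root of $90R^2-109R+5$, and put $M=20-18R$. Adding $t(1,M,-1,-M)$ to $\lambda$ in (6.1) preserves the equations. The roots are $1.16335\ldots$ and $0.04775\ldots$, and both have $h(R)>0$.

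For the larger root, increase $t$ from zero until $\lambda^2/\lambda^1=1-\tau$. For the smaller root, increase it until $\lambda^3/\lambda^2=1-\tau$. All entries remain positive, and all other ratios exceed $0.04$. Include these two rows and their shifts by two steps. Then (C2) and (C3) hold. The six new rows change only the sum for $i=j=0$, by an amount independent of $K$.

*The last row.* The row (6.1) contributes $-4(R-1)^2/h(R)$ to that sum. This tends to $-\infty$ as $R$ decreases to $R_0=(10+\sqrt{82})/18$. For large $K$, a single such row therefore cancels the sum exactly, with

$$R\to R_0,\qquad\frac1{Kh(R)}\to\frac{202.29\ldots}{(R_0-1)^2}>58800.$$

The rows (6.1) include both signs of $\Lambda_0$. As in Theorem 5.5, some positive vector is orthogonal to all dual increments. Together with the primal increments, it spans a space $L$ of dimension at most four. This proves (C1).

*The merit function.* At each step, the four rows of each main type have the following values of $U^k$, rounded for type II.

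| | Even steps | Odd steps |
|---|---|---|
| I | $0.1,\ 0.1,\ 45,\ 45$ | $\frac1{95},\ \frac1{95},\ \frac{90}{19},\ \frac{90}{19}$ |
| II | $1,\ 10,\ 0.044218,\ 0.012030$ | $4.725,\ 1.875,\ 1.073922,\ 0.994737$ |

At even steps take $P_k=H_k$. Since $a_k=1/2$, the inequality in (C4) is equivalent to

$$\sum_i(U_i^k-1-\ln U_i^k)<(1-\sigma)\sum_i\hat z_i^k\hat\lambda_i^k(U_i^k-1)^2.$$

For large $K$ the left side is below $14700K$. In the sum on the right, the last row contributes more than $17300K$ and type I more than $3800K$. The inequality follows from $\frac34\cdot21100>14700$. Also $H_k>0$, because $\sum_i(U_i^k-1)<11100K$.

At odd steps take $P_k=P_{k-1}/2>0$. For $\sigma\le1/4$ the table gives $a_kE_k\le-250K+O(1)<0$. Thus (C4) holds, and Lemmas 3.2 and 3.3 complete the proof. □

## REFERENCES

[1] H. Y. Benson, D. F. Shanno, and R. J. Vanderbei, *Interior-point methods for nonconvex nonlinear programming: Jamming and numerical testing*, Math. Program., 99 (2004), pp. 35–48.

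[2] R. H. Byrd, J. C. Gilbert, and J. Nocedal, *A trust region method based on interior point techniques for nonlinear programming*, Math. Program., 89 (2000), pp. 149–185.

[3] R. H. Byrd, M. Marazzi, and J. Nocedal, *On the convergence of Newton iterations to non-stationary points*, Math. Program., 99 (2004), pp. 127–148.

[4] C. Cartis, *Some disadvantages of a Mehrotra-type primal-dual corrector interior point algorithm for linear programming*, Appl. Numer. Math., 59 (2009), pp. 1110–1119.

[5] A. Deza, E. Nematollahi, and T. Terlaky, *How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds*, Math. Program., 113 (2008), pp. 1–14.

[6] O. Hinder and Y. Ye, *A one-phase interior point method for nonconvex optimization*, preprint, arXiv:1801.03072, 2018.

[7] M. Kojima, N. Megiddo, and S. Mizuno, *A primal-dual infeasible-interior-point algorithm for linear programming*, Math. Program., 61 (1993), pp. 263–280.

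[8] X. Liu and J. Sun, *A robust primal-dual interior-point algorithm for nonlinear programs*, SIAM J. Optim., 14 (2004), pp. 1163–1186.

[9] I. J. Lustig, R. E. Marsten, and D. F. Shanno, *Computational experience with a primal-dual interior point method for linear programming*, Linear Algebra Appl., 152 (1991), pp. 191–222.

[10] W. F. Mascarenhas, *The affine scaling algorithm fails for stepsize 0.999*, SIAM J. Optim., 7 (1997), pp. 34–46.

[11] J. Nocedal and S. J. Wright, *Numerical Optimization*, 2nd ed., Springer, New York, 2006.

[12] T. Terlaky and T. Tsuchiya, *A note on Mascarenhas' counterexample about global convergence of the affine scaling algorithm*, Appl. Math. Optim., 40 (1999), pp. 287–314.

[13] A. Wächter and L. T. Biegler, *Failure of global convergence for a class of interior point methods for nonlinear programming*, Math. Program., 88 (2000), pp. 565–574.

[14] A. Wächter and L. T. Biegler, *On the implementation of an interior-point filter line-search algorithm for large-scale nonlinear programming*, Math. Program., 106 (2006), pp. 25–57.

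[15] H. Yamashita, *A globally convergent primal-dual interior point method for constrained optimization*, Optim. Methods Softw., 10 (1998).
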